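# How Many Ratios Must a Decoder Remember? Memory Bounds for One-Pass Unlearning from Exact Amplified Models

Claude

*Autonomous unpublished manuscript*

## Abstract

CURE removes a source from a language model by tracking a prefix density ratio between the model and a forget-amplified auxiliary. With $k$ deletion requests, each with its own auxiliary, this construction tracks $k$ real numbers. We ask how much of that state any one-pass decoder needs. We assume exact models, amplification $\kappa\ge1$, and known forget weights totalling at most $1/2$. The goal is to sample length-$H$ sequences within total variation $\epsilon$ of the retain law.

We show that the number of ratios that matter is $K=\min\{k,\kappa/\epsilon\}$. A hashed decoder uses $O((\kappa/\epsilon)\log(H/\epsilon)+\log k)$ bits, which is only logarithmic in the number of requests. Conversely, every decoder needs $K\log H$ bits up to a factor polylogarithmic in $K/\epsilon$, provided $\epsilon$ is below an inverse polylogarithm of $K$ and $H$ exceeds a polynomial in $K/\epsilon$. This holds for randomized decoders that can reread the entire generated text. When $k$ is a polylogarithmic factor below $\kappa/\epsilon$, and is either one or large, we also find the leading constant: at small error and long horizons, the optimal memory is $(\tfrac12+o(1))k\log_2H$ bits. A randomly rounded version of CURE attains it.

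## 1 Introduction

Inference-time unlearning corrects a frozen model with auxiliary models. Many methods combine the current next-token distributions by a fixed rule (Ji et al., 2024; Merchant & Levy, 2026). CURE (Anonymous, 2027) adds a state. Under a retain–forget mixture, it tracks the prefix density ratio between an amplified auxiliary and the factual model, and this ratio recovers the retain conditional exactly. Its authors argue that a fixed coefficient is inadequate, but they give no lower bound for other decoders. We ask: *how much must a decoder remember in order to sample from the retain-only law?*

One might expect very little. The conditionals of an *additive* mixture of $k+1$ models also depend on $k$ prefix ratios. Yet that mixture can be sampled with $\log_2(k+1)$ bits at any horizon, by choosing one component at the start. A sampler can use private randomness, plan its future tokens, and consult the text it has written. The need to know a ratio when *computing* a conditional therefore says little about *sampling*.

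For subtraction, these freedoms do not remove the need to track ratios. Amplification does limit how many must be tracked, because a source with a small posterior has little effect on its auxiliary's normalization. We make three contributions, all for exact models and one-pass decoding:

- We prove a memory lower bound for small error and polynomially long horizons. Below a threshold number of requests, it identifies the optimal constant $1/2$ for one request and for many.
- We construct a decoder that replaces CURE's $k$ ratios by $O(\kappa/\epsilon)$ hashed counters.
- Under the same conditions on error and horizon, we show that the threshold $\kappa/\epsilon$ is optimal up to polylogarithmic factors.

## 2 The Memory Cost of the Retain-Only Law

**Predictive target.** Let $p_R,p_{F_1},\dots,p_{F_k}$ be laws on $\mathcal V^H$ for a finite vocabulary $\mathcal V$. We call this collection an *instance*. The target is $p_R$. The same symbols denote sequence laws, prefix marginals and token conditionals. Logarithms are natural unless a base is shown.

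### 2.1 Amplified Observations for Several Requests

Fix $\kappa\ge1$ and weights $\alpha_j\ge0$ with $\alpha=\sum_j\alpha_j\le1/2$. The factual and amplified laws are

$$p_D=(1-\alpha)p_R+\sum_j\alpha_jp_{F_j},\qquad p_{A_j}=\frac{p_D+\kappa\alpha_jp_{F_j}}{1+\kappa\alpha_j}.\tag{1}$$

For $k=1$, this is the model in Eq. (25) of Anonymous (2027).

At a prefix $h$ with $p_D(h)>0$, define the source posteriors $r_j(h)=\alpha_jp_{F_j}(h)/p_D(h)$ and their sum $r(h)$. Define the token ratios $\ell_j(y)=p_{A_j}(y\mid h)/p_D(y\mid h)$. Marginalizing (1) gives CURE's recursion and recovery rule:

$$1+\kappa r_j(hy)=(1+\kappa r_j(h))\,\ell_j(y),\qquad p_R(h)=p_D(h)\,\frac{1-r(h)}{1-\alpha}.\tag{2}$$

Under $p_D$, the vector $(r_j)$ is a martingale in the simplex $\{r_j\ge0,\ \sum_jr_j\le1\}$. Throughout, we write

$$\beta=\frac{\kappa}{k+\kappa}.$$

### 2.2 One-Pass Decoders

A *decoder* with $S$ states knows the parameters and weights, but not the instance. It draws an initial state $s_0$. At step $t$, it draws the token and next state $(y_t,s_t)$ from an arbitrary measurable kernel of:

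- the state $s_{t-1}$;
- the entire text $y_{<t}$;
- the $k+1$ current conditionals $p_D(\cdot\mid y_{<t})$ and $p_{A_j}(\cdot\mid y_{<t})$.

Computation and fresh randomness are free. A random seed that is reused counts as state. The decoder cannot query other prefixes or retract tokens.

Let $M=M(k,\kappa,\epsilon,H)$ be the least $\log_2S$ such that, for every vocabulary and weight vector, some $S$-state decoder has output law within total variation (TV) $\epsilon$ of $p_R$ on every instance. Since zero weights are allowed, $M$ is nondecreasing in $k$. It is nonincreasing in $\epsilon$.

**Theorem 2.1** (Memory of amplified subtraction)**.**

(i) *Number of ratios.* There are absolute constants $c,C>0$ with the following property. Put $K=\min\{k,\kappa/\epsilon\}$ and $\Lambda_*=\log(K/\epsilon)$. If $\epsilon\le c$, $\epsilon\Lambda_*^{16}\le1/2$ and $H\ge(K/\epsilon)^C$, then

$$c\min\Big\{k,\frac{\kappa}{\epsilon\Lambda_*^{16}}\Big\}\log H\ \le\ M\ \le\ C\Big(\min\Big\{k,\frac\kappa\epsilon\Big\}\log H+\log k\Big).$$

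(ii) *Bits per ratio.* For every $\delta\in(0,1/2]$ there is $C_\delta$ with the following property. Suppose that $\epsilon\le1/C_\delta$, $\epsilon\log^{16}(k/\epsilon)\le\beta$ and $H\ge(k/\epsilon)^{C_\delta}$, and that $k=1$ or $k\ge C_\delta$. Then

$$(1-\delta)\frac k2\log_2H\ \le\ M\ \le\ (1+\delta)\frac k2\log_2H.$$

*Proof sketch.* Section 3 gives the lower bounds and Section 4 gives the decoders. Appendix C.4 combines them.

**One request already requires a growing state.** By (ii), there is an absolute $\epsilon_0>0$ such that, for large $H$, every decoder with at most $0.49\log_2H$ bits has error above $\epsilon_0$ on some single-request instance. This includes every stateless probability or logit contrast of the two models, even if its coefficient depends arbitrarily on the text.

## 3 Limits of Finite-State Recovery

**Theorem 3.1** (Memory lower bound)**.** For every $\delta\in(0,1/10]$ there is $C_\delta$ with the following property. Let $\Lambda\ge\max\{C_\delta,\log(k/\epsilon)\}$. Suppose that $\epsilon\Lambda^{16}\le\beta$ and $H\ge e^{C_\delta\Lambda}$, and that $k=1$ or $k\ge2\Lambda^2$. Then

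$$M\ge(1-5\delta)\frac k2\log_2H.$$

The hard instances have two tokens, total forget weight $1/4$, and a factual law with independent tokens.

*Proof sketch.* The auxiliaries first make the posteriors follow a $k$-dimensional random walk. They then concentrate posterior mass on a block of a previously hidden partition. Finally, they offer a token whose retain probability is of order either $\epsilon$ or $\epsilon\Lambda$. The two cases differ only in the gap between a revealed threshold and a linear function of the walk.

Condition on the text and on the decoder's states at a few checkpoints. The remaining uncertainty is a sum of independent pieces, so it is nearly Gaussian. A small shift cannot greatly multiply the expectation of a $[0,1]$-valued function under a wide Gaussian, unless that expectation is negligible. Hence, with probability $\Omega(\epsilon\Lambda)$, the conditional covariance is small in almost every direction.

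On this event, a function of the state follows the walk's increments across time scales. The event is too likely for the decoder to produce it by steering the walk within its error budget $\epsilon$. An entropy argument then charges nearly $k$ bits for each doubling of the spatial scale between $1$ and about $\sqrt H$. Appendix B gives the proof.

## 4 Recovery by Rounded and Hashed Ratios

Both decoders come from one reduction. A *tracker* is a randomized machine that reads a text drawn from $p_D$, together with the current conditionals. Its state at time $t$ determines an estimate $\widehat r_t$ of $r(y_{\le t})$.

**Lemma 4.1** (From tracking to sampling)**.** Suppose that $\widehat r_0=\alpha$ and that $\widehat r_t$ is a supermartingale. Then there is a decoder that uses only tracker states with $\widehat r_t<1$ and has TV error at most $2\,\mathbb E|\widehat r_H-r(y_{\le H})|$.

**Rounding the ratios.** The first tracker runs (2) and rounds each coordinate without bias.

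**Proposition 4.2** (Rounded recovery)**.** For $\epsilon\le1/2$ and all $H$,

$$M\le k\log_2\Big(2+\frac{16\sqrt H}{\beta\epsilon}\log\frac{4k}{\beta\epsilon}\Big).$$

**Hashing the ratios.** Put $w_j=1+\kappa r_j$. By (2), a token changes $r$ by $\sum_jw_j(\ell_j-1)/\kappa$. The ratios $\ell_j$ are observed, so only the coefficients $w_j$ require memory. Moreover, $\sum_j\log w_j\le\kappa$ for every $k$.

The second tracker hashes the sources into two rows of $B=\lceil100\kappa/\epsilon\rceil$ buckets. Each bucket stores the sum of $\log w_j$ over its sources, updated by adding their $\log\ell_j$. Let $\widehat w_j$ be the exponential of the smaller of source $j$'s two counters before the current token. The update is

$$\widehat r\ \leftarrow\ \widehat r+\frac1\kappa\sum_j\widehat w_j(\ell_j-1).\tag{3}$$

**Theorem 4.3** (Hashed recovery)**.** For $\epsilon\le1/2$ and all $k,H$,

$$M=O\Big(\frac\kappa\epsilon\log\frac H\epsilon+\log k\Big).$$

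*Proof sketch.* The error in (3) is a martingale. Although $\widehat w_j$ is biased, the relative biases are nearly equal across sources, and the fluctuations are nearly uncorrelated. The error variance is therefore $O(\kappa^2/B^2)$ times the expected quadratic variations of $(r_j)$ and $r$. Both are at most one, whatever $k$ and $H$ are. Appendix C proves the three results of this section.

## 5 Discussion and Conclusion

CURE's state can be improved in two ways. Each ratio can be rounded to about $\frac12\log_2H$ bits, and more than $\kappa/\epsilon$ ratios can share counters. In the ranges of Theorem 2.1, the first improvement is optimal to leading order and the second up to polylogarithmic factors.

The threshold also has an interpretation in terms of conditioning. From (1),

$$(1-\alpha)p_R=\beta^{-1}p_D-\sum_j(\alpha_j+1/\kappa)\,p_{A_j}.$$

Strong amplification keeps these coefficients small. Compression begins only when $\beta^{-1}$ approaches $1/\epsilon$, up to logarithmic factors.

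**Scope.** The results concern exact models and whole sequences. The upper bounds do not address neural approximation or conditioning on a rare prompt. They count decoder state, and all $k$ auxiliaries are still evaluated. Training one auxiliary on the union of the requests would instead give the case $k=1$. We do not determine the leading constant for small $k\ge2$, or the memory for fixed $\epsilon$ and unbounded $K$. The exponent $16$ is not optimized. No experiments are reported.

## A Relation to Existing Unlearning and Streaming Results

**Inference-time unlearning.** The amplified observation and the identities (2) are due to Anonymous (2027), and their extension to $k$ sources is immediate. Block et al. (2026) also study unlearning by density ratios. Their bounds concern classifier error rather than decoder memory.

**Streaming lower bounds.** The closest lower bounds concern the coin problem. Braverman et al. (2020) prove that the majority of $n$ random bits needs $\Omega(\log n)$ bits of memory, with a direct-sum bound $\Omega(k\log n)$ for $k$ copies. Later work treats other biases and multiple passes (Braverman et al., 2021; 2024). We borrow from this line the ideas of measuring progress by conditional variance and charging memory at every time scale.

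Those theorems concern an exogenous stream and an answer that is correct with constant probability. Our decoder chooses the signs of its own increments and can reread its text. Its accuracy also forces it to know the walk only on a rare event. Our argument handles these features and obtains the leading constant.

**Memory for generation.** Feng & Meng (2026) prove a logarithmic horizon cost for generating a known two-state hidden Markov source when the generator's state is determined by its output. In their setting, private randomness removes that cost. Here the source is seen only through current conditionals, and the cost survives both private randomness and access to the text.

**Borrowed tools.** Lemma 4.1 is a truncated Doob transform. Unbiased geometric rounding goes back to Morris (1978). The counters form a count-min sketch (Cormode & Muthukrishnan, 2005), and the seed is shortened by the argument of Newman (1991). The additional ingredient is the covariance bound of Lemma C.1, proved by an Efron–Stein-type decomposition. Our final test exploits an obstruction similar to the one for nonnegative unbiased estimation (Jacob & Thiery, 2015).

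## B Proof of Theorem 3.1

We use three published inequalities.

- **Normal approximation** (Goldstein, 2010). A sum of independent centered variables, each bounded in absolute value by $u$, is within Wasserstein-1 distance $u$ of the centered Gaussian with the same variance.
- **Sampling without replacement** (Hoeffding, 1963). The mean of $b$ values sampled from a population in $[0,1]$ falls $u$ below the population mean with probability at most $e^{-2bu^2}$.
- **Convex concentration** (Talagrand, 1995). A convex 1-Lipschitz function of independent uniform signs differs from its median by more than $u$ with probability at most $4e^{-u^2/16}$.

### B.1 The Entropy Cost of Following a Walk

Fix integers $\rho\ge e^7$ and $L\ge1$. Let $n$ be a power of $\rho^2$ with $\vartheta:=2\rho^{2(L-1)}/n\le1$. The *lags* are $q\in\{1,\rho^2,\dots,\rho^{2(L-1)}\}$. For a path $W$ and an array $\phi$, put

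$$\nabla W(t,q)=\frac{W_t-W_{t-q}}{\sqrt q},\qquad \operatorname{Av}\phi=\frac1{Ln}\sum_q\sum_{t=q+1}^n\phi(t,q).$$

The weights in $\operatorname{Av}$ sum to at most one. We say that sets $\mathcal A_1,\dots,\mathcal A_n\subset\mathbb R^m$ *follow* $W$ if some choice $V_t\in\mathcal A_t$ satisfies $\operatorname{Av}\|\nabla V-\nabla W\|_1\le m/\rho$.

**Lemma B.1** (Multiscale entropy)**.** Suppose that sets of size at most $S$ follow a standard Gaussian random walk in $\mathbb R^m$ with probability at least $e^{-\lambda}$. Then

$$\log S\ge m\big((L-1)\log\rho-7L\big)-\vartheta(\lambda+\log S).$$

*Proof.* Condition $W$ on being followed, and let $V$ be the first valid choice in a fixed ordering. Write $\mathsf{Ent}$ for Shannon entropy and $\mathsf h$ for differential entropy.

Fix a lag $q$. Let $C_t$ and $F_t$ be the cells containing $V_t$ in the nested grids $\sqrt q\,\mathbb Z^m$ and $(\sqrt q/\rho)\mathbb Z^m$. Restrict $t$ to one residue class modulo $q$. Let $\Delta$ collect the $(n/q-1)m$ coordinates of $\nabla W$ in this class. Its density is at most $e^\lambda$ times the standard Gaussian density, so

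$$\mathsf h(\Delta)\ge\tfrac12\mathbb E\|\Delta\|_2^2-\lambda.\tag{4}$$

For a coordinate $\Delta_i$, let $E_i$ be the corresponding coordinate of $|\nabla V-\nabla W|$. Let $G_i\in\mathbb Z$ be the corresponding difference of coarse cell indices. Let $\widehat\Delta_i$ be the difference of fine cell corners, divided by $\sqrt q$. Then

$$|G_i|\le|\Delta_i|+E_i+1,\qquad|\Delta_i-\widehat\Delta_i|\le E_i+1/\rho.$$

Comparison with the laws proportional to $e^{-|z|}$ on $\mathbb Z$ and $e^{-\rho|z|}$ on $\mathbb R$ gives

$$\mathsf{Ent}(G_i)\le\mathbb E|G_i|+1,\qquad\mathsf h(\Delta_i-\widehat\Delta_i)\le\rho\,\mathbb E|\Delta_i-\widehat\Delta_i|+\log(2/\rho).$$

These two bounds sum to at most $\frac12\mathbb E\Delta_i^2+2\rho\,\mathbb EE_i+5-\log\rho$.

The first coarse cell has entropy at most $\log S$, and together with the $G_i$ it determines all coarse cells in the class. Using $\mathsf h(\Delta)\le\mathsf{Ent}(F)+\mathsf h(\Delta\mid F)$, we obtain

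$$\mathsf h(\Delta)\le\log S+\sum_t\mathsf{Ent}(F_t\mid C_t)+\sum_i\big[\mathsf{Ent}(G_i)+\mathsf h(\Delta_i-\widehat\Delta_i)\big].$$

The quadratic terms cancel against (4), leaving

$$\sum_t\mathsf{Ent}(F_t\mid C_t)\ge(n/q-1)\,m(\log\rho-5)-2\rho\sum_i\mathbb EE_i-\lambda-\log S.$$

Sum over all residue classes and lags, and divide by $n$. The coarse grid at one lag is the fine grid at the next, so the left side telescopes to at most $\log S$. Since $\sum_qq/n\le\vartheta\le1$, the right side is at least $(L-1)m(\log\rho-5)-2Lm-\vartheta(\lambda+\log S)$. ∎

### B.2 The Hard Instances

From here on, $o(\cdot)$ refers to $\Lambda\to\infty$ with $\delta$ fixed, uniformly in the other parameters. We take $C_\delta$ large enough for all the estimates below.

**Parameters.** If $k=1$, put $b=1$ and $d=0$. Otherwise choose $d\ge0$ with $2\Lambda^2\le k/2^d<4\Lambda^2$, and put $b=\lfloor k/2^d\rfloor$. Replace $k$ by $b2^d\ge(1-\delta)k$. This can only increase $\beta$. It now suffices to prove $\log S\ge(1-\delta)^4\frac k2\log H$.

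Set

$$\rho=\lceil e^{7/\delta}\rceil,\qquad N=\lceil e^{4\Lambda}\rceil,\qquad L=\Big\lfloor\frac{(1-\delta)\log H}{2\log\rho}\Big\rfloor.$$

Let $n$ be the largest power of $\rho^2$ with $T:=Nn\le H/2$. Then $\vartheta\le4NH^{-\delta}\le1$. Finally, put

$$\sigma=\frac{\sqrt{\epsilon\beta}}{\Lambda^2\sqrt T},\qquad\text{so that}\qquad\sigma\Lambda\sqrt T=o(\beta),\quad\sigma^2\Lambda^2T=o(\epsilon\beta).\tag{5}$$

Take $\mathcal V=\{\pm1\}$ and $\alpha_j=1/(4k)$. Under $p_D$ the tokens are independent. All are uniform except the *test token*, number $T+d+1\le H$, which equals $+1$ with probability $1/8$.

We specify an instance by token ratios $\ell_j$ of mean one under $p_D$. The recursion in (2) then defines a martingale $(r_j)$. If it stays in the simplex, the laws $p_{F_j}=p_Dr_j/\alpha_j$ and $p_R=\frac43p_D(1-r)$ form an instance with these ratios.

The instance depends on a gap $x\in\{0,\epsilon\Lambda\}$ and on the following independent random choices:

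- vectors $g_1,\dots,g_T\sim\mathcal N(0,I_k)$;
- a uniform partition $(J_z)_{z\in\{\pm1\}^d}$ of the sources into blocks of size $b$;
- uniform signs $\xi\in\{\pm1\}^k$;
- a uniform $U\in[1,2]$.

**Accumulation.** For $t\le T$, set $\ell_j(y_t)=1+\sigma y_tg_{t,j}$. Put $X_t=\sum_{u\le t}y_ug_u$. Step $t$ is *regular* if

$$\|X_{t-1}\|_\infty\le\Lambda\sqrt T\qquad\text{and}\qquad\max_j\sum_{u\le t}g_{u,j}^2\le\Lambda^2T.$$

This condition does not involve $y_t$. From the first irregular step onward, replace all ratios by one. A text is regular if all $T$ steps are.

While the steps are regular, $\|X_t\|_\infty\le2\Lambda\sqrt T$. Expanding logarithms and using (5), the product $\Pi_j$ of the ratios so far satisfies

$$\Pi_j=1+\sigma X_{t,j}+o(\epsilon\beta)=1+o(\beta).\tag{6}$$

Below, $\Pi_j$ denotes its value at time $T$.

**Selection.** The next $d$ tokens form a word $z$. Put

$$\bar r_j(z)=\frac1{8k}+\frac{\mathbf 1\{j\in J_z\}}{8b}.$$

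Define $\bar r_j$ at shorter words by averaging over completions. At the empty word it equals $\alpha_j$. The ratio for a selection token is the new value of $\bar r_j+1/\kappa$ divided by its previous value. Thus $r_j+1/\kappa=(\bar r_j+1/\kappa)\Pi_j$ throughout selection.

**Test.** Define

$$a_j=\frac1\kappa+4\bar r_j(z)+\frac{\xi_j\mathbf 1\{j\in J_z\}}{b\Lambda},\qquad\theta=\langle a,\mathbf 1+\sigma X_T\rangle+\epsilon U+x,$$

$$\ell_j(+1)=\frac{a_j}{\beta\theta\,(\bar r_j(z)+1/\kappa)}.$$

The mean-one condition determines $\ell_j(-1)$. All later ratios equal one.

**Validity.** If $\bar r\ge1/(8k)$, multiplying $\bar r+1/\kappa$ by $1+o(\beta)$ changes it by $o(\bar r)$, because $\beta/\kappa\le1/k$. Hence, before the test, all $r_j$ are positive and $r=1/4+o(1)$.

The $a_j$ are positive and sum to $1/\beta+o(1)$. In particular, $\|a\|_2\le\|a\|_1\le2/\beta$, and (5) gives $\beta\theta=1+o(\beta)$.

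After test token $+1$, we have $r_j+1/\kappa=a_j\Pi_j/(\beta\theta)$, so $r_j=(4+o(1))\bar r_j>0$. By (6),

$$1-r=\frac{\theta-\langle a,\Pi\rangle}{\beta\theta}=(1+o(1))(x+\epsilon U)>0.\tag{7}$$

After test token $-1$, the martingale property gives $r_j=(4/7+o(1))\bar r_j$. The posteriors therefore stay in the simplex, for every outcome of the random choices.

### B.3 What Accuracy Implies

Fix an $S$-state decoder with error at most $\epsilon$.

Let $\mathbb P_x$ be the experiment in which we draw the random choices and feed the decoder the prescribed ratios *without stopping at irregular steps*. If the ratios at a step do not define probability vectors, we use ratios equal to one at that step. Every regular text has the same probability as on the valid instance. Before the test the experiment does not depend on $x$, and we write $\mathbb P$.

Let $\mathbb Q$ instead draw the text from $p_D$, independently of the random choices. Under $\mathbb Q$, the path $X$ is a standard Gaussian walk independent of the text.

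Split accumulation into $N$ windows, with paths $X^i_t=X_{(i-1)n+t}-X_{(i-1)n}$ for $0\le t\le n$. Define

$$\mathcal B_i=\Big\{\max_t\|X^i_t\|_2^2\le\Lambda^2kn,\quad\operatorname{Av}\|\nabla X^i\|_2^2\le\Lambda^2k\Big\},\qquad\mathcal B=\bigcap_i\mathcal B_i.$$

Write $+$ for the event that the test token is $+1$.

**Lemma B.2.** Every event $\mathcal E$ determined by $(g,y_{\le T})$ satisfies

$$\mathbb P(\mathcal E)\le\tfrac43\mathbb Q(\mathcal E)+3\epsilon.\tag{8}$$

Moreover, $\mathbb P(\mathcal B^c)\le4\epsilon$, $\ \mathbb P_0(+)\le4\epsilon$, and $\mathbb P_{\epsilon\Lambda}(+)\ge(\frac16-o(1))\epsilon\Lambda$.

*Proof.* Let $Y$ be a nonnegative combination of squared standard Gaussians with total weight at most one. Jensen's inequality gives $\mathbb Ee^{Y/4}\le\sqrt2$. Together with Doob's maximal inequality, this bounds the $\mathbb Q$-probability of violating any one of the $2k+2N$ conditions for regularity and $\mathcal B$ by $\sqrt2e^{-\Lambda^2/4}$. The total is $o(\epsilon)$, since $k/\epsilon\le e^\Lambda$.

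On each valid instance, the output is within $\epsilon$ of $p_R\le\frac43p_D$. Hence $\mathbb P(\text{irregular})\le2\epsilon$ and $\mathbb P(\mathcal E\cap\text{regular})\le\frac43\mathbb Q(\mathcal E)+\epsilon$. This proves (8) and the bound for $\mathcal B^c$.

By (2) and (7), the $p_R$-probability of a regular text with test token $+1$ is

$$\big(\tfrac16+o(1)\big)(x+\epsilon U)\,p_D(\text{regular}).$$

Average over the random choices, allowing $\epsilon$ for decoder error and $2\epsilon$ for irregular texts. This gives the last two bounds. ∎

### B.4 Accuracy Forces a Small Conditional Covariance

Define the *record* $\Gamma=(y_{\le T},s_0,s_n,\dots,s_{Nn})$. Under $\mathbb P$ and given $y_{\le T}$, the joint density of the vectors and states is a product of factors, each involving only $(s_{t-1},g_t,s_t)$. This has two consequences.

**(I1)** Given $\Gamma$, the windows are independent. They remain so after conditioning on $\mathcal B$.

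**(I2)** Given $\Gamma$ and $s_t$, the vectors and states up to time $t$ are independent of those after time $t$.

Let $\mathcal C$ consist of $\Gamma$, the partition, $\xi$, the word $z$, and the state just before the test. The selection ratios do not involve $g$, which gives a third property.

**(I3)** Given $\Gamma$, the variables $\mathcal C$, $X$ and $U$ are independent.

Put $\Sigma_\Gamma=\operatorname{Cov}(X_T\mid\Gamma,\mathcal B)$ and $m=\lceil(1-\delta)k\rceil$. Call a record *informative* if $\mathbb P(\mathcal B\mid\Gamma)\ge\epsilon$ and at least $m$ eigenvalues of $\Sigma_\Gamma$ are at most $T/\Lambda$.

**Lemma B.3.** The record is informative with probability at least $\epsilon\Lambda/8$.

*Proof.* **The tested direction.** Fix $\mathcal C$. This fixes $a$, and the decoder's test input then depends only on $\theta$. Averaged over $U$, its probability of emitting $+1$ is $f(\sigma\langle a,X_T\rangle+x)$. Here $f$ takes values in $[0,1]$ and does not depend on $x$. It is $1/\epsilon$-Lipschitz, being an average over an interval of length $\epsilon$.

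Condition also on $\mathcal B$. By (I1) and (I3), $\sigma\langle a,X_T\rangle$ is a sum of $N$ independent terms with total variance $v=\sigma^2a^\top\Sigma_\Gamma a$. Each term has absolute value at most

$$(2/\beta)\,\sigma\Lambda\sqrt{kn}\le\sqrt{k/N}\le\epsilon^2.$$

By normal approximation, replacing the sum by a Gaussian $G$ with the same mean and variance changes the expectation of $f$ by at most $2\epsilon$, for either gap.

Suppose that $v\ge\epsilon^2\Lambda^4$, and put $u=\epsilon\Lambda/\sqrt v\le1/\Lambda$. Under the law of $G+\epsilon\Lambda$, its log-likelihood ratio against the law of $G$ is $uZ+u^2/2$, with $Z$ standard normal. This exceeds one only if $Z>\Lambda-1$. Therefore

$$\mathbb Ef(G+\epsilon\Lambda)\le e\,\mathbb Ef(G)+\epsilon.$$

Averaging over $\mathcal C$ gives

$$\mathbb P_{\epsilon\Lambda}(+)\le\mathbb P(\mathcal B^c)+\mathbb P(\mathcal B,\ v<\epsilon^2\Lambda^4)+e\,\mathbb P_0(+)+O(\epsilon).$$

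Lemma B.2 now yields

$$\mathbb P(\mathcal B,\ v<\epsilon^2\Lambda^4)\ge\epsilon\Lambda/7.\tag{9}$$

**Almost all directions.** Records with $\mathbb P(\mathcal B\mid\Gamma)<\epsilon$ contribute at most $\epsilon$ to (9). Fix any other uninformative record. Let $P$ be the projection onto the eigenvectors of $\Sigma_\Gamma$ with eigenvalue above $T/\Lambda$. Its rank exceeds $\delta k$, and

$$v\ge\epsilon\beta\Lambda^{-5}\|Pa\|_2^2\ge\epsilon^2\Lambda^{11}\|Pa\|_2^2.$$

Since $b\le4\Lambda^2$, the event $v<\epsilon^2\Lambda^4$ requires $\varphi:=b\Lambda\|Pa\|_2<1$. For $k=1$ this is impossible.

For $k>1$, fix a word $z$. Given $\Gamma$, the set $J_z$ is a uniform $b$-subset. By Hoeffding's inequality, $\sum_{j\in J_z}P_{jj}\ge\delta b/2$ except with probability $e^{-\delta^2b/2}$.

For such a set, $\varphi$ is a convex 1-Lipschitz function of $\xi$ with $\mathbb E\varphi^2\ge\delta b/2$. Convex concentration bounds its mean squared deviation from its median by $64$. The median is thus at least $\sqrt{\delta b/2}-8$, and

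$$\Pr(\varphi<1)\le4\exp\big(-(\sqrt{\delta b/2}-9)^2/16\big).$$

Since $b\ge\Lambda^2$, a union bound over all $2^d\le k$ words gives total probability at most $\epsilon$. This covers whichever word the decoder chooses. Uninformative records therefore contribute at most $2\epsilon$ to (9). ∎

### B.5 A Small Covariance Makes the State Follow the Walk

**Lemma B.4.** For each informative record $\Gamma$, there are a window $i$, an $m\times k$ matrix $Q$ with orthonormal rows, and sets $\mathcal A_1,\dots,\mathcal A_n$ of size at most $S$ that follow $QX^i$ with probability at least $1/2$ given $\Gamma$.

*Proof.* All expectations are conditional on $\Gamma$. Let the rows of $Q$ be orthonormal eigenvectors of $\Sigma_\Gamma$ with eigenvalue at most $T/\Lambda$. By (I1),

$$\sum_i\mathbb P(\mathcal B_i^c)\le\log(1/\epsilon)\le\Lambda,\qquad\sum_i\operatorname{tr}\operatorname{Cov}(QX^i_n\mid\mathcal B_i)\le mT/\Lambda.$$

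So there is a window $i$ for which $W=QX^i$ satisfies

$$p:=\mathbb P(\mathcal B_i^c)\le3\Lambda/N,\qquad\operatorname{tr}\operatorname{Cov}(W_n\mid\mathcal B_i)\le3mn/\Lambda.$$

Put $\omega=\Lambda^{-3}n^{-1/2}$. With all operations taken coordinatewise, define

$$Z_t=\mathbb E\big[e^{\mathrm i\omega W_t}\mid s_{(i-1)n+t}\big],\qquad V_t=\operatorname{Im}Z_t/\omega.$$

Let $\mathcal A_t$ be the set of possible values of $V_t$. It has at most $S$ elements.

By (I2), $Y_t=Z_te^{\mathrm i\omega(W_n-W_t)}$ is the conditional expectation of $e^{\mathrm i\omega W_n}$ given the current state and all later states and increments in the window. It is therefore a reverse martingale and has orthogonal increments.

Its endpoints are $Y_0=e^{\mathrm i\omega W_n}$ and $Y_n=\mathbb EY_0$, since the window's final state is part of $\Gamma$. Comparing $Y_0$ with the constant $e^{\mathrm i\omega\mathbb E[W_n\mid\mathcal B_i]}$ gives

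$$\mathbb E\|Y_0-Y_n\|_2^2\le4mp+3\omega^2mn/\Lambda.$$

Define

$$\Psi(t,q)=\frac{Z_t-Z_{t-q}\,e^{\mathrm i\omega(W_t-W_{t-q})}}{\omega\sqrt q}.$$

Then $\omega\sqrt q\,\|\Psi(t,q)\|_2=\|Y_t-Y_{t-q}\|_2$. Each one-step increment of $Y$ lies in at most $q$ increments of lag $q$. Hence

$$\mathbb E\operatorname{Av}\|\Psi\|_2^2\le\frac{\mathbb E\|Y_0-Y_n\|_2^2}{\omega^2n}\le4mp\Lambda^6+\frac{3m}\Lambda=o(m).\tag{10}$$

By Jensen's inequality, the definition of $\mathcal B_i$, and $k\le2m$,

$$\mathbb E\|Z_t-\mathbf 1\|_2^2\le4mp+\omega^2\Lambda^2kn=O(m\Lambda^{-4}).\tag{11}$$

With $u=\omega(W_t-W_{t-q})$, we can write

$$Z_t-Z_{t-q}=\omega\sqrt q\,\Psi+(Z_{t-q}-\mathbf 1)(e^{\mathrm iu}-\mathbf 1)+(e^{\mathrm iu}-\mathbf 1).$$

Take imaginary parts and use $|\sin u-u|\le u^2/2$. In each coordinate,

$$|\nabla V-\nabla W|\le|\Psi|+|Z_{t-q}-1|\,|\nabla W|+\tfrac12\Lambda^{-3}|\nabla W|^2.$$

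On $\mathcal B_i$ we have $\operatorname{Av}\|\nabla W\|_2^2\le2m\Lambda^2$. Cauchy–Schwarz with (10) and (11) gives

$$\mathbb E\big[\mathbf 1_{\mathcal B_i}\operatorname{Av}\|\nabla V-\nabla W\|_1\big]\le o(m)+O(m/\Lambda)=o(m).$$

Since $\rho$ is fixed and $p=o(1)$, Markov's inequality finishes the proof. ∎

### B.6 Completing the Proof

Fix the objects of Lemma B.4 for every informative record. Let $\mathcal E$ be the event that, for some informative record with the observed text $y_{\le T}$, its sets follow its projected window of $X$. This event is determined by $(g,y_{\le T})$.

Lemmas B.3 and B.4 give $\mathbb P(\mathcal E)\ge\epsilon\Lambda/16$. By (8), $\mathbb Q(\mathcal E)\ge\epsilon\ge e^{-\Lambda}$.

Under $\mathbb Q$, the walk is independent of the text, and each text belongs to at most $S^{N+1}$ records. Some fixed family of sets therefore follows a standard Gaussian walk in $\mathbb R^m$ with probability at least $e^{-\lambda}$, where

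$$\lambda=\Lambda+(N+1)\log S.$$

We may assume $\log S\le k\log H$. Then $\vartheta(\lambda+\log S)\le e^{10\Lambda}H^{-\delta}\log H\le1$. Lemma B.1 and $\log\rho\ge7/\delta$ give

$$\log S\ge m\Big(\frac{(1-\delta)^2}2\log H-2\log\rho-1\Big)\ge(1-\delta)^4\,\frac k2\log H.\qquad∎$$

## C Proofs for the Decoders

### C.1 Proof of Lemma 4.1

Let $\mathsf K(s'\mid s,y)$ be the tracker's transition probability under the current conditionals. The decoder draws $(y,s')$ with probability proportional to

$$p_D(y\mid h)\,\mathsf K(s'\mid s,y)\,(1-\widehat r(s'))_+.$$

By the supermartingale property, the normalizer is at least $1-\widehat r(s)>0$. The factors $1-\widehat r$ telescope along each path. The output law $\widehat p$ therefore satisfies, for every full text $y$,

$$\widehat p(y)\le p_D(y)\,\frac{\mathbb E[(1-\widehat r_H)_+\mid y]}{1-\alpha}.$$

Compare this with (2), using $1-r\ge0$ and $\alpha\le1/2$:

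$$\mathrm{TV}(\widehat p,p_R)=\sum_y(\widehat p(y)-p_R(y))_+\le2\,\mathbb E|\widehat r_H-r(y)|.\qquad∎$$

The decoder knows $t$ from the text, so state labels can be reused at different times.

### C.2 Proof of Proposition 4.2

Put $v_j=\beta(r_j+1/\kappa)$. Each token multiplies $v_j$ by $\ell_j$, and $1-r=(1-\sum_jv_j)/\beta$. In particular, $\sum_jv_j\le1$. Set

$$v_{\min}=\frac{\beta\epsilon}{4k},\qquad\gamma=\frac{\beta\epsilon}{8\sqrt H}.$$

The tracker starts from the exact values and multiplies $\widehat v_j$ by $\ell_j$ at each step. If the result is below $v_{\min}$, it stores zero. Otherwise it rounds without bias to an adjacent point of the grid $\{v_{\min}(1+\gamma)^i\}_{i\ge0}$. The estimate defined by $1-\widehat r=(1-\sum_j\widehat v_j)/\beta$ is a supermartingale.

Let $\widetilde v_j$ be the same process, except that instead of being set to zero it continues with exact multiplication. By optional stopping, $\mathbb E|\widetilde v_j-\widehat v_j|\le v_{\min}$ at time $H$.

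Given the text, $\widetilde v_j/v_j$ is a product of at most $H$ rounding factors. Each has conditional mean one and conditional variance at most $\gamma^2$. The mean absolute deviation of the product from one is thus at most $(e^{H\gamma^2}-1)^{1/2}\le\beta\epsilon/4$.

Summing over $j$ gives $\mathbb E|\widehat r_H-r|\le\epsilon/2$. In a state with $\widehat r<1$, every $\widehat v_j$ is below one, so it takes at most $2+2\gamma^{-1}\log(1/v_{\min})$ values. Lemma 4.1 completes the proof. ∎

### C.3 Proof of Theorem 4.3

Put $\eta=\kappa/B\le\epsilon/100$. First let the bucket pairs $z_j=(\pi(j),\pi'(j))$ be independent and uniform in $[B]^2$. For $(r_j)$ in the simplex, define

$$u_j=\prod_{i\ne j:\ \pi(i)=\pi(j)}w_i\ -\ 1.$$

Define $u_j'$ in the same way from $\pi'$, and put $\nu_j=\min\{u_j,u'_j\}$. Exact counters would give $\widehat w_j=w_j(1+\nu_j)$.

**Lemma C.1** (Covariance of the sketch)**.** For every $\Delta\in\mathbb R^k$,

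$$\mathbb E\Big(\sum_j\nu_j\Delta_j\Big)^2\le104\,\eta^2\Big(\|\Delta\|_2^2+\Big(\sum_j\Delta_j\Big)^2\Big).\tag{12}$$

*Proof.* Add a dummy source $0$ with $r_0=0$. For any set of sources, the expected product of their weights $w_i$ in a fixed bucket is at most $\prod_i(1+\eta r_i)\le e^\eta\le1+2\eta$. The rows are independent, so

$$\mathbb E\nu_i^2\le\mathbb Eu_i\,\mathbb Eu_i'\le4\eta^2.$$

For $j\ne i$, let $\nu_i^{(j)}$, $u$ and $u'$ be the values of $\nu_i$, $u_i$ and $u_i'$ with source $j$ deleted. Consider the difference $\nu_i-\nu_i^{(j)}\ge0$.

- If $j$ collides with $i$ in neither row, it is zero.
- If they collide only in the first row, it is at most $\min\{\kappa r_j(1+u),u'\}$. Its square is then at most $\kappa r_j(1+u)u'$. The second row is symmetric.
- If they collide in both rows, it equals $\kappa r_j(1+\min\{u,u'\})$. Its square is then at most $\kappa^2r_j^2(1+u)(1+u')$.

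The collision events are independent of $(u,u')$. Therefore

$$\mathbb E(\nu_i-\nu_i^{(j)})^2\le12\eta^2r_j+9\eta^2r_j^2\le21\eta^2r_j.\tag{13}$$

Write $\nu_j=\psi_j+\chi_j$, where $\psi_j=\mathbb E_{z_j}\nu_j$ averages over $z_j$ alone. Below we use $\sum_j\sqrt{r_j}|\Delta_j|\le\|\Delta\|_2$.

We have $\psi_j=\mathbb E_{z_0}\nu_0^{(j)}$, so (13) gives $\|\psi_j-\psi_0\|_{L^2}\le5\eta\sqrt{r_j}$. Also $\|\psi_0\|_{L^2}\le2\eta$. Thus

$$\Big\|\sum_j\psi_j\Delta_j\Big\|_{L^2}\le2\eta\Big|\sum_j\Delta_j\Big|+5\eta\|\Delta\|_2.$$

For $i\ne j$, put $\chi_i^{(j)}=\nu_i^{(j)}-\mathbb E_{z_i}\nu_i^{(j)}$. This variable does not depend on $z_j$ and has mean zero over $z_i$. Expanding the product and applying (13),

$$|\mathbb E\chi_i\chi_j|=\big|\mathbb E(\chi_i-\chi_i^{(j)})(\chi_j-\chi_j^{(i)})\big|\le21\eta^2\sqrt{r_ir_j}.$$

Together with $\mathbb E\chi_j^2\le4\eta^2$, this gives $\|\sum_j\chi_j\Delta_j\|_{L^2}\le5\eta\|\Delta\|_2$. Add the two bounds and apply Cauchy–Schwarz. ∎

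**A short seed.** On the simplex, each $\nu_i\nu_j$ is bounded by $e^{2\kappa}$ and is $2\kappa e^{2\kappa}$-Lipschitz in $\ell_1$. Take a net of mesh $\eta^2/(8k\kappa e^{2\kappa})$. The logarithm of its size is $O(k(\kappa+\log(k/\eta)))$.

Hoeffding's inequality and a union bound give a list of $\mathrm{poly}(k,e^\kappa,1/\eta)$ hash pairs on which every $\nu_i\nu_j$ averages to within $\eta^2/(2k)$ of its expectation at all net points. The discrepancy is then at most $\eta^2/k$ on the whole simplex. Since $\|\Delta\|_1^2\le k\|\Delta\|_2^2$, a uniform member of the list satisfies (12) with $105$ in place of $104$. The tracker stores its index in $O(\kappa+\log(k/\epsilon))$ bits.

**Finite precision.** Put $\zeta=\epsilon/(100H)$. The initial counters are determined by the seed. After each update, round them to the nearest multiple of $\zeta/H$. Their accumulated errors are at most $\zeta$, so $\widehat w_j/w_j$ is within a factor $e^{\pm\zeta}$ of $1+\nu_j$.

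After (3), round $\widehat r$ without bias to a multiple of $\zeta$. The coefficients $\widehat w_j$ are fixed before the token, and each $\ell_j$ has mean one. Hence $\widehat r$ is a martingale.

**Error.** Let $\Delta_{t,j}=w_j(\ell_j-1)/\kappa$ be the true increment of $r_j$ at step $t$. Since $(r_j)$ is a martingale in the simplex,

$$\sum_t\mathbb E\|\Delta_t\|_2^2\le1,\qquad\sum_t\mathbb E\Big(\sum_j\Delta_{t,j}\Big)^2\le1,\qquad\|\Delta_t\|_1\le2.$$

Apart from rounding, $\widehat r_H-r$ equals the martingale $\sum_t\sum_j\nu_j\Delta_{t,j}$, with $\nu_j$ evaluated at $y_{<t}$. The tracker's text is independent of its seed. Orthogonality of increments and (12) bound the $L^2$ norm of this martingale by $\sqrt{210}\,\eta\le15\eta$.

Applying (12) to a coordinate vector gives $\mathbb E\nu_j\le1$. Counter rounding therefore contributes at most $8H\zeta$ in expectation. Rounding $\widehat r$ contributes at most $H\zeta$. In total,

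$$\mathbb E|\widehat r_H-r|\le15\eta+9H\zeta\le\epsilon/2.$$

**Memory.** In units of $\zeta/H$, the counters form a vector in $\mathbb Z^{2B}$ of $\ell_1$ norm at most $(2\kappa+2B\zeta)H/\zeta\le2BH/\zeta$. Such a vector takes $O(B\log(H/\epsilon))$ bits. Each update (3) has magnitude at most $2e^{\kappa+1}$, so $\widehat r$ takes $O(\kappa+\log(H/\epsilon))$ bits. Adding the seed and applying Lemma 4.1 proves the theorem. ∎

### C.4 Proof of Theorem 2.1

**Upper bounds.** If $k\le\kappa/\epsilon$, then $\beta\ge\epsilon/2$, and Proposition 4.2 gives

$$M\le\frac k2\log_2H+O(k\log(k/\epsilon)).$$

With the horizon assumptions, this proves the upper bound in (ii) and the upper bound in (i) for these $k$. Theorem 4.3 covers $k>\kappa/\epsilon$.

**Lower bound in (ii).** Put $\Lambda=\log(k/\epsilon)$. If $k=1$ or $k\ge2\Lambda^2$, apply Theorem 3.1 with $\delta/5$.

Otherwise $C_\delta\le k<2\Lambda^2$, and $\epsilon\le\Lambda^{-16}\le k^{-2}$. Apply the same theorem with the larger error $\epsilon'=k^{-2}$ and with $\Lambda'=3\log k\le\Lambda$. Its hypotheses hold for large $k$, because $\epsilon'\Lambda'^{16}\le1/(k+1)\le\beta$ and $k\ge2\Lambda'^2$.

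**Lower bound in (i).** Put

$$k'=\min\Big\{k,\Big\lfloor\frac{\kappa}{2\epsilon\Lambda_*^{16}}\Big\rfloor\Big\}.$$

Then $1\le k'\le K$, and

$$\frac{\kappa}{k'+\kappa}\ge\frac12\min\Big\{1,\frac\kappa{k'}\Big\}\ge\epsilon\Lambda_*^{16}\ge\epsilon\log^{16}(k'/\epsilon).$$

Apply (ii) with $\delta=1/2$, using $k'$ sources if $k'\ge C_{1/2}$ and one source otherwise. Monotonicity in $k$ gives $M=\Omega(k'\log H)$. ∎
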